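\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{The Volume of the Supermodular Cone:\\ A Sharp Two-Term Expansion and Typical Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the relative volume of the cone of supermodular functions on $\{0,1\}^n$ to second order. As $n\to\infty$, its $2^n$-th root is
\[
\frac{2}{n\sqrt{\pi e}}\Bigl(1+(2^{5/3}\kappa+o(1))\,n^{-2/3}\Bigr),
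\]
where $\kappa>0$ is the value of an explicit variational problem on the real line. The previous upper bound on this root was $0.85$. We prove the corresponding expansion, with both constants, for the functions of supermodular rank at most $r$, for every fixed $r$. We also describe a Gaussian function conditioned to be supermodular. Its mean is asymptotically quadratic in mean square. At all but a vanishing fraction of points, the function can be coupled to equal its mean plus independent uniform noise. The edges of the marginal laws are rounded off at relative scale $n^{-2/3}$, with a shape that solves a nonlinear convolution equation.
\end{abstract}

\section{Introduction}

Submodular and supermodular set functions are the setting of the classical guarantees for greedy optimization \cite{NWF}, and they encode conditional independence \cite{Studeny}. The supermodular functions on $n$ variables form a polyhedral cone in $\R^{2^n}$. Its facets are easy to list, but its global geometry is complicated. For instance, it has at least $2^{2^{n-2}}$ extreme rays for large $n$ \cite{LPP}.

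Sonthalia, Seigal and Mont\'ufar \cite{SSM} graded all set functions by their \emph{supermodular rank}, and used relative volume to measure how restrictive a bound on the rank is. They proved that the supermodular cone has relative volume at most $0.85^{2^n}$ and left the tightness of this bound open. For higher ranks they gave numerical estimates with $n\le4$. We know of no better published bound. In this paper we find how large these sets are and what a typical supermodular function looks like.

The closest work in method is that of Kozma, Meyerovitch, Peled and Samotij \cite{KMPS} on the polytope of metrics of diameter at most two on $n$ points. Using entropy, they showed that this polytope is close to a cube, and that its log-volume lies between $(1/6-o(1))n^{3/2}$ and $Cn^{3/2}$. This gives the second-order term up to a constant factor. We borrow their use of entropy and of boxes spanned by quantiles. To obtain an exact second-order constant we need three further ingredients: a Poisson estimate for nearly violated inequalities, a dual certificate for the limiting variational problem, and a sampling procedure that attains its value.

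\paragraph{Main contributions}
\begin{itemize}
\item For fixed $r$, we show that the set $\mathcal S_{n,r}$ of functions of supermodular rank at most $r$ satisfies
\[
2^{-n}\log\Vol(\mathcal S_{n,r})=\log\frac{2^{(r+1)/2}}{n\sqrt{\pi e}}+\bigl(2^{(r+4)/3}\kappa+o(1)\bigr)n^{-2/3}
\]
(Theorem~\ref{thm:rank}). The case $r=1$ is the supermodular cone. We also treat the elementary submodular rank (Corollary~\ref{cor:elementary}).
\item We show that $\kappa=-\frac34\int\rho\log\rho$, where $\rho$ is a distribution function that solves $\rho'(s)=\rho(s)\,(\rho*\rho*\rho)(-s)$ (Proposition~\ref{prop:profile}).
\item We find the asymptotic mean, fluctuations and edge profile of a random supermodular function (Theorem~\ref{thm:typical}).
\end{itemize}
The exponent $2/3$ has a simple explanation. The cone contains a cube centered at a quadratic function. Widening this cube by a factor $1+\delta$ gains entropy of order $\delta$ per value. Each value enters about $n^2/2$ four-term inequalities, so the widening causes about $n^2\delta^4$ violations per value, up to a constant. The two effects balance at $\delta\asymp n^{-2/3}$.

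Our results are asymptotic in $n$. We give no rate for the $o(1)$ terms and no closed form for $\kappa$.

\section{Supermodular Cones}

We identify $\{0,1\}^n$ with $\{-1,1\}^n$ and put $N=2^n$. The \emph{level} of a vertex is its number of positive coordinates. Logarithms are natural, and $h$ denotes differential entropy.

\begin{defn}
Let $Q$ be a two-dimensional face with free coordinates $i,j$, called its \emph{directions}. A corner $x\in Q$ has \emph{sign} $s_Q(x)=x_ix_j$, and we put $\Delta_Qf=\sum_{x\in Q}s_Q(x)f(x)$. For $\tau\in\{\pm1\}^n$, the cone $\mathcal L_\tau\subset\R^N$ is defined by $\tau_i\tau_j\Delta_Qf\ge0$ for all such $Q$. The \emph{supermodular cone} is $\mathcal L_{(1,\dots,1)}$. Following \cite{SSM}, $f$ has \emph{supermodular rank} at most $r$ if it lies in a sum of $r$ cones $\mathcal L_\tau$. The \emph{relative volume} $\Vol$ of a union of cones is its standard Gaussian measure.
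\end{defn}

The following cones let us treat all fixed ranks at once.

\begin{defn}
Fix a partition of $[n]$ into blocks. A \emph{square} is a two-dimensional face whose directions lie in a common block. The \emph{block cone} $\K$ is defined by $\Delta_Qf\ge0$ for all squares $Q$. Let $P$ be the number of pairs $\{i,j\}$ that lie in a common block, let $q(x)=\sum x_ix_j$ be the sum over these pairs, and put
\[
\lambda=\sqrt P/2,\qquad\delta=(2/P)^{1/3}.
\]
\end{defn}

Until Section~\ref{sec:rank}, all blocks have size at least $cn$ for a fixed $c>0$. Thus $\lambda\asymp n$ and $\delta\asymp n^{-2/3}$. We take $n$ large, and all estimates are uniform in the partition, the vertex and the square.

There are $PN/4$ squares. A vertex $x$ lies in $P$ of them and has positive sign in $(P+q(x))/2$. Moreover,
\begin{equation}\label{eq:q}
\Delta_Qq=4,\qquad\sum_xq(x)^2=PN,\qquad\sum_Q\Delta_Qf=\sum_xq(x)f(x).
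\end{equation}
Let $G$ be a centered Gaussian vector in $\R^N$ with covariance $\lambda^2\mathrm{Id}$, conditioned to lie in $\K$. Its law is invariant under permutations of the coordinates within blocks. The words \emph{symmetry}, \emph{orbit} and \emph{stabilizer} refer to this group. Put $m_x=\E G(x)$ and $t=\frac2{PN}\sum_xq(x)m_x$.

\begin{lemma}\label{lem:entropy}
We have $\log\Vol(\K)=h(G)+\frac N2\log\frac2{\pi eP}$ and $0\le t\le1$.
\end{lemma}
\begin{proof}
Conditioning on a cone does not change the law of the norm, so $\E\|G\|^2=\lambda^2N$. The density of $G$ on $\K$ is the Gaussian density divided by $\Vol(\K)$, which gives the formula. The bounds on $t$ follow from \eqref{eq:q} and Cauchy--Schwarz.
\end{proof}

We use some standard facts. The marginals of $G$ are log-concave, and every $\Lambda$-Lipschitz function of $G$ has variance at most $\lambda^2\Lambda^2$ \cite{BL}. Let $Y$ be a real random variable with a log-concave density and quantile function $u$. Then $h(Y)=\int_0^1\log u'$, the function $1/u'$ is positive and concave on $(0,1)$ \cite{Bobkov}, and $\E Y\ge u(1/e)$ \cite{Grunbaum}. Concavity shows that $pu'(p)$ is nondecreasing and that, with $w=u'(1/2)$,
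\begin{equation}\label{eq:lc}
\frac w2\le u'(p)\le\frac w{2\min(p,1-p)},\qquad|\E Y-u(1/2)|\le\frac w2,\qquad\operatorname{Var}Y\ge\frac{w^2}{48}.
\end{equation}

\begin{lemma}\label{lem:quantile}
Let $\Phi(y)=y-1-\log y\ge0$. For $u$ as above and $0<\eps\le1/4$,
\[
\int_0^{1/2}(1+\log u')-u(1/2)\le-u(\eps)+3\eps-\int_{2\eps}^{1/2}\Phi(u').
\]
\end{lemma}
\begin{proof}
For $p<\eps$ we have $u'(p)\le\frac{p+\eps}pu'(p+\eps)$. Together with $2\log y\le y+2\log2-2$, this gives $\int_0^{2\eps}(1+\log u')\le\int_\eps^{2\eps}u'+4\eps\log2$. On $[2\eps,1/2]$ use $1+\log u'=u'-\Phi(u')$.
\end{proof}

\section{The Boundary Profile}

We now define the constant $\kappa$. The functional below is the entropy gained by rounding off the edge of a uniform density, minus the resulting number of violated inequalities.

\begin{defn}\label{def:kappa}
For $a>0$, let $\mathcal R_a$ be the set of measurable $\rho\colon\R\to[0,1]$ that vanish on $(-\infty,-a)$ and equal $1$ on $(3a,\infty)$. Put
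\[
V_\rho(s)=\int_{s+s_1+s_2+s_3<0}\rho(s_1)\rho(s_2)\rho(s_3)\,ds_1ds_2ds_3,
\qquad
\Psi(\rho)=\int_\R\Bigl(\rho-\rho\log\rho-\one_{s>0}-\tfrac14\rho V_\rho\Bigr)ds.
\]
Define $\kappa=\sup\{\Psi(\rho):\rho\in\mathcal R_a,\ a>0\}$.
\end{defn}

\begin{example}
Truncations of $\rho(s)=1/(1+e^{-2s})$ give $\kappa\ge\pi^2/12-11\pi^4/5760>0.63$.
\end{example}

\begin{prop}\label{prop:profile}
The constant $\kappa$ is finite. There is a distribution function $\rho$ with exponentially decaying tails such that
\begin{equation}\label{eq:cavity}
\rho=e^{-V_\rho}\qquad\text{and}\qquad\kappa=-\tfrac34\int\rho\log\rho.
\end{equation}
\end{prop}
\begin{proof}
Regard $\mathcal R_a$ as a weak-$*$ compact subset of $L^\infty[-a,3a]$. The quartic term of $\Psi$ is weak-$*$ continuous, and the remainder is concave and upper semicontinuous. Hence there is a maximizer $\rho_a$. By first-order optimality, it also maximizes $f\mapsto\int_{-a}^{3a}(f-f\log f-fV_{\rho_a})$. Therefore $\rho_a=e^{-V_{\rho_a}}$ on $[-a,\infty)$, and $\rho_a$ is nondecreasing.

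Let $s_0=\max(0,\inf\{s:\rho_a(s)\ge1/100\})$. The integrand of $\Psi(\rho_a)$ is at most $0$ on $(s_0,\infty)$, at most $-9/10$ on $(0,s_0)$, and at most $1/10$ on $(-4s_0,0)$. For $s<-4s_0$ it is at most $e^{-V_{\rho_a}(s)/4}$, and integrating over $(s_0,|s|/3)^3$ gives $V_{\rho_a}(s)\ge(|s|/1200)^3$. Thus
\[
0=\Psi(\one_{s>0})\le\Psi(\rho_a)\le C-s_0/2
\]
for an absolute constant $C$. So $\kappa$ is finite, $s_0$ is bounded, and $\rho_a(s)\le\exp(-(|s|/1200)^3)$ for $s<-4s_0$. It follows that $V_{\rho_a}(s)\le e^{-s}(\int e^{-v}\rho_a(v)\,dv)^3=O(e^{-s})$, uniformly in $a$. Helly's theorem and dominated convergence give a limit $\rho$, along a sequence $a\to\infty$, with $\rho=e^{-V_\rho}$ and $\Psi(\rho)=\kappa$.

Differentiating gives $\rho'(s)=\rho(s)(\rho*\rho*\rho)(-s)$. Hence
\begin{equation}\label{eq:tight}
\rho(s_1)\rho(s_2)\rho(s_3)\rho(-s_1-s_2-s_3)
\end{equation}
is a probability density, under which each of $s_1,s_2,s_3$ and $-s_1-s_2-s_3$ has distribution function $\rho$. Their common mean must be zero, that is, $\int(\rho-\one_{s>0})=0$. Since $V_\rho=-\log\rho$, we get $\Psi(\rho)=-\frac34\int\rho\log\rho$.
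\end{proof}

Equation \eqref{eq:cavity} is of the same type as the cavity equations for random assignment \cite{Aldous} and multi-index matching \cite{MMR}. Let $R(s)=\int_{-\infty}^s\rho$, and define $\Theta$ on $(0,\infty)$ by $\Theta(R(s))=\rho(s)$. The next lemma is our dual certificate. It will apply even when the four corners of a square have four different laws. We write $|A|$ for Lebesgue measure.

\begin{lemma}\label{lem:dual}
Let $A\subset[0,\infty)^4$ be relatively open, closed downwards, and contained in $[0,H)^4$. There is a random point of $[0,H]^4\setminus A$ whose coordinates have distribution functions $\Theta_1,\dots,\Theta_4$ satisfying
\[
\sum_{v=1}^4\int_0^\infty-\log\Theta_v\le|A|+4\kappa,
\]
with $\Theta_1=\Theta_2=\Theta_3=\Theta$ on $(0,H)$.
\end{lemma}
\begin{proof}
Draw $(s_1,s_2,s_3)$ from \eqref{eq:tight} and put $p_v=R(s_v)$. Each $p_v$ has distribution function $\Theta$, and $\int-\log\Theta=-\int\rho\log\rho=4\kappa/3$.

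The density of $(p_1,p_2,p_3)$ is $\exp(-V_\rho(-s_1-s_2-s_3))$, and $V_\rho(-s)$ is the measure of $\{p:s_1+s_2+s_3<s\}$. So for every $y>0$, this density exceeds $e^{-y}$ on a set of measure exactly $y$. Consequently every measurable $B\subset[0,\infty)^3$ has probability at most $\int_0^{|B|}e^{-y}dy=1-e^{-|B|}$.

Let $p_4$ be the least $p\ge0$ with $(p_1,p_2,p_3,p)\notin A$. If $A_p$ is the slice of $A$ at height $p$, then $\Pr(p_4\le p)\ge e^{-|A_p|}$. Hence $\int-\log\Theta_4\le|A|$. Finally, replace each $p_v$ by $\min(p_v,H)$. The point stays outside $A$, and the distribution functions do not decrease.
\end{proof}

\section{Volume Estimates}

\begin{theorem}[Volume of block cones]\label{thm:block}
Fix $c>0$. If all blocks have size at least $cn$, then $h(G)=(2\kappa+o(1))\delta N$. Equivalently,
\[
\frac1N\log\Vol(\K)=\frac12\log\frac2{\pi eP}+(2\kappa+o(1))\Bigl(\frac2P\Bigr)^{1/3}.
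\]
\end{theorem}

The two inequalities are Propositions~\ref{prop:lower} and~\ref{prop:upper}.

\subsection{The Lower Bound}

We sample a function level by level. Values that survive the constraints are weighted up, so that the marginal laws are nearly preserved. A similar reweighting occurs in Johansson's coloring argument, see \cite{MR}.

\begin{prop}\label{prop:lower}
We have $h(G)\ge(2\kappa-o(1))\delta N$.
\end{prop}
\begin{proof}
Fix any $\varrho\in\mathcal R_a$ and put $f(s)=\varrho((\frac12-|s|)/\delta)$. We construct a random function $g=q/2+\xi$ with all $|\xi_x|\le\frac12+a\delta$. For a square with top corner $x$, middle corners $y,y'$ and bottom corner $z$,
\begin{equation}\label{eq:four}
\Delta_Qg=(\tfrac12+\xi_x)+(\tfrac12-\xi_y)+(\tfrac12-\xi_{y'})+(\tfrac12+\xi_z).
\end{equation}
If this is negative, all four terms lie in $[-a\delta,3a\delta]$.

Let $x$ have level $\ell$, and suppose that the lower levels have been sampled. Call $s$ \emph{admissible} if $\xi_x=s$ makes \eqref{eq:four} nonnegative for all squares with top $x$. Let $\Gamma_x(s)$ be the conditional probability that $s$ is admissible, given the levels up to $\ell-2$. Put
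\[
M_x(s)=\begin{cases}1/\Gamma_x(s)&\text{if $s$ is admissible and }\Gamma_x(s)\ge1/\log n,\\0&\text{otherwise.}\end{cases}
\]
Given the lower levels, sample the $\xi_x$ of level $\ell$ independently, with densities $fM_x/Z_x$, where $Z_x=\int fM_x$. Then $g\in\K$ almost surely. We have $M_x(s)=1$ for $s>-\frac12+3a\delta$, so $Z_x=1+O(\delta\log n)$.

Let $d_x\le P$ be the number of squares with top $x$. Given the levels up to $\ell-2$, the events that these squares forbid a given value are increasing in the independent variables of level $\ell-1$. Each has conditional probability $O(\delta^2)$, because $M_y=M_{y'}=1$ near $\frac12$. By Harris's inequality \cite{Harris}, $-\log\Gamma_x$ is at most $1+o(1)$ times the sum of these probabilities. Since $\E M_z\le1$, the density of $\xi_z$ is at most $(1+o(1))f$. Therefore, for $s\ge-a$,
\[
\E\bigl[-\log\Gamma_x(-\tfrac12+\delta s)\bigr]\le(1+o(1))\,d_x\delta^3V_\varrho(s)=O(1).
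\]
By Markov's inequality, $\E M_x=\Pr(\Gamma_x\ge1/\log n)=1-o(1)$. Also $\E[M_x\log M_x]\le\E[-\log\Gamma_x]$. Expanding in $Z_x-1$, we obtain
\begin{align*}
h(\xi_x\mid\text{lower levels})&=\E\int\bigl(fM_x-fM_x\log(fM_x)\bigr)-1+o(\delta)\\
&\ge2\delta\int(\varrho-\varrho\log\varrho-\one_{s>0})-d_x\delta^4\int\varrho V_\varrho-o(\delta).
\end{align*}
As $\sum_xd_x\delta^4=\delta N/2$, this gives $h(g)\ge(2\Psi(\varrho)-o(1))\delta N$.

A law supported on $\K$ has relative entropy at least $-\log\Vol(\K)$ with respect to the Gaussian. Since $\|g\|\le(\lambda+1)\sqrt N$, Lemma~\ref{lem:entropy} gives $h(G)\ge h(g)-O(N/n)$. Now take the supremum over $\varrho$.
\end{proof}

\subsection{Approximate Independence on Squares}

For the upper bound we write $h(G)=\sum_xh(G(x))-\I$, where $\I\ge0$ is the relative entropy of $G$ with respect to the product of its marginals. We first show that the corners of a square are nearly independent.

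\begin{defn}
A vertex $x$ is \emph{central} if $|\sum_{i\in B}x_i|\le n^{0.6}$ for every block $B$. A \emph{statistic at $x$} is an $n^6$-Lipschitz function of $G$ with values in $[0,1]$ that depends only on the values within distance two of $x$ and is invariant under the stabilizer of $x$.
\end{defn}

All but a fraction $O(e^{-n^{0.2}/2})$ of the vertices are central. Central vertices satisfy $|q(x)|/P=O(n^{-0.8})$.

\begin{lemma}\label{lem:decor}
Let $Q$ have a central corner, and let $\psi_v$ be a statistic at $v$ for each $v\in Q$. Then $\E\prod_v\psi_v=\prod_v\E\psi_v+O(n^{-1/3})$.
\end{lemma}
\begin{proof}
Let the directions $i,j$ of $Q$ lie in the block $B$. Let $B'$ be $B$ or $B\setminus\{i\}$, let $k=|B'|$, and let $|\ell-k/2|\le n^{0.6}$. Consider $[0,1]$-valued, $2n^6$-Lipschitz functions $\phi_z$ of $G$, indexed by the points $z$ of levels $\ell$ and $\ell+1$ in $\{\pm1\}^{B'}$. Assume that the family is equivariant under permutations of $B'$, and that each value of $G$ enters $O(n^2)$ of its members. All adjacent pairs then have the same covariance $C$. We claim that $C=O(n^{-1/3})$.

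Let $a,a'\in\R^{2^k}$ have entries $\phi_z-\E\phi_z$ on levels $\ell$ and $\ell+1$ respectively, and zeros elsewhere. If $W$ is the adjacency matrix of the cube, then
\[
\E\langle a,Wa'\rangle=(k-\ell)\tbinom k\ell C.
\]
For any unit vector $\chi$, the functions $\langle\chi,a\rangle$ and $\langle\chi,a'\rangle$ of $G$ are $O(n^7)$-Lipschitz. So their second moments are $O(n^{16})$. The eigenvalues of $W$ are $k-2d$, with multiplicity $\binom kd$. By Hoeffding's bound, at most $2^{k+1}e^{-k^{1/3}/2}$ of them exceed $k^{2/3}$ in absolute value. Expanding in an orthonormal eigenbasis gives
\[
|\E\langle a,Wa'\rangle|\le k^{2/3}\sqrt{\tbinom k\ell\tbinom k{\ell+1}}+O(n^{17})\,2^ke^{-k^{1/3}/2}.
\]
The claim follows, because $\binom k\ell\ge2^ke^{-O(n^{0.2})}$.

Transport the statistics along their orbits. Apply the claim with $B'=B\setminus\{i\}$ to the products of statistics over the two edges of $Q$ in direction $i$. Then apply it with $B'=B$ to the two ends of each of these edges.
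\end{proof}

For a corner $v$ of a given square $Q$, put $Y_v=s_Q(v)G(v)$ and let $u_v$ be the quantile function of $Y_v$. Thus $\sum_{v\in Q}Y_v\ge0$. Define the \emph{score}
\[
\sigma(Q)=\sum_{v\in Q}\Bigl(\int_0^{1/2}(1+\log u_v')-u_v(1/2)\Bigr).
\]
Put $\eps_0=n^{-1/20}$, and let
\[
D_{Q,v}=\int_{2\eps_0}^{1/2}\Phi(u_v'),\qquad D_v=\int_{2\eps_0}^{1-2\eps_0}\Phi(u_v'),\qquad w_v=u_v'(1/2).
\]
The last two quantities do not depend on $Q$. By \eqref{eq:lc}, $w_v\le7\lambda$ for every vertex and $\sigma(Q)\le O(n)$ for every square.

\begin{lemma}\label{lem:score}
If $Q$ has a central corner, then
\begin{equation}\label{eq:crude}
\sigma(Q)\le13\eps_0-\sum_{v\in Q}D_{Q,v}.
\end{equation}
Moreover,
\begin{equation}\label{eq:sum}
h(G)+\I+(1-t)N=\frac2P\sum_Q\sigma(Q)+o(\delta N).
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:decor} to $n$-Lipschitz functions of $Y_v$ that equal $1$ below $u_v(\eps_0)$ and $0$ above $u_v(\eps_0)+1/n$. Their product has mean at least $\eps_0^4-O(n^{-1/3})>0$. Hence $\sum_vu_v(\eps_0)\ge-4/n$, and Lemma~\ref{lem:quantile} gives \eqref{eq:crude}.

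We also have $\E Y_v-u_v(\eps_0)\ge u_v(1/e)-u_v(\eps_0)\ge w_v/8$. So $\Delta_Qm\ge\frac18\sum_{v\in Q}w_v-4/n$ for these squares. All $\Delta_Qm$ are nonnegative, and their sum is $tPN/2$. It follows that $\sum_{x\text{ central}}w_x=O(N)$.

Let $u$ be the quantile function of $G(x)$, and put $h_x^-=\int_0^{1/2}\log u'$, $h_x^+=\int_{1/2}^1\log u'$ and $\tilde m_x=u(1/2)$. Collecting the terms of each vertex gives
\[
\frac2P\sum_Q\sigma(Q)=\sum_xh(G(x))+(1-t)N+\sum_x\frac{q(x)}P\bigl(h_x^--h_x^++2m_x-2\tilde m_x\bigr).
\]
By \eqref{eq:lc}, the last bracket is at most $1+w_x$ in absolute value. So the last sum is $O(n^{-0.8}N)=o(\delta N)$.
\end{proof}

\subsection{Nearly Violated Inequalities}

Lemma~\ref{lem:decor} has additive error $n^{-1/3}$, whereas the events that decide the second term have probability of order $\delta^3\asymp n^{-2}$. We close this gap by resampling single values.

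Given all other values, $G(x)$ is a Gaussian conditioned on an interval $J_x$, which is cut out by the squares at $x$. A square is \emph{binding at $x$} if it determines an endpoint of $J_x$. Almost surely at most two squares are binding. Let $\nu_x$ be the law of $G(x)$, and put
\[
T_x=\E[-\log\nu_x(J_x)],\qquad T(Q)=\sum_{v\in Q}T_v.
\]

\begin{lemma}\label{lem:T}
We have $\sum_xT_x\le7\I$.
\end{lemma}
\begin{proof}
As in \cite{Rad}, reveal the values in a uniformly random order. By the chain rule, $\I$ is the sum over $x$ of the mutual information between $G(x)$ and the earlier values. This term is at least $\E[-\log\nu_x(J'_x)]$, where $J'_x$ is cut out by the squares whose other corners precede $x$. The binding squares have at most six other corners. So, given $G$, we have $J'_x=J_x$ with probability at least $1/7$.
\end{proof}

\begin{defn}
A vertex $x$ is \emph{exceptional} if it is not central or if $|m_x|>\lambda n^{0.9}$. Any other vertex is \emph{rough} if $D_x+T_x>\sqrt{\eps_0}$, and \emph{good} otherwise. A square is \emph{good} if all its corners are good.
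\end{defn}

Since $\|m\|^2\le\lambda^2N$, there are $O(n^{-1.8}N)$ exceptional vertices. At good vertices $u_v'\to1$ in measure, and hence locally uniformly on $(0,1)$ by concavity of $1/u_v'$. By \eqref{eq:lc}, their marginal densities are at most $3$.

For the next two lemmas, let $Q$ be good and let $\max(\delta,T(Q))\le\eps=o(1)$. For each corner $v$ fix constants $0<c_v<c_v'$, and put
\[
A_v=[u_v(c_v\eps),u_v(c'_v\eps)],\qquad\pi_v=\Pr(Y_v\in A_v\mid\text{all other values}).
\]

\begin{lemma}\label{lem:layer}
We have $u_v'(p)\le12\eps/p$ for $p\le4\eps$. There are a constant $C$, depending only on the $c_v$ and $c_v'$, and a statistic $\psi_v$ at $v$ such that $\E|\pi_v-C\eps\psi_v|=o(\eps)$.
\end{lemma}
\begin{proof}
Drop the index $v$. Let $[L,U]=s_Q(v)J_v$ and $M=u(1/2)$. Let $\gamma(y)=\exp((M^2-y^2)/2\lambda^2)$ be the Gaussian weight, also regarded as a measure. All quantiles used below lie within $O(\log n)$ of $M$, and $|M|\le\lambda n^{0.9}+1$. So $\gamma=1+o(1)$ on this range. Markov's inequality and $T_v\le\eps$ give
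\begin{equation}\label{eq:ends}
\Pr(L>u(4\eps))\le\tfrac14,\qquad\Pr(U<u(p))\le\frac\eps{\log(1/p)}.
\end{equation}
Thus $[L,U]\supset[u(4\eps),M]$ with probability at least $2/3$. On this event, the conditional density at each point of $[u(4\eps),M]$ is at least the conditional probability of $[u(1/6),u(5/6)]$, since the latter interval has length $2/3+o(1)$. Hence the marginal density on $[u(4\eps),M]$ is at least $2/3-1/3$. So $u'\le3$ on $[4\eps,1/2]$. Monotonicity of $pu'(p)$ gives the first assertion, and it follows that $|A|=O(\eps)$.

Define
\[
\tilde\pi=\frac{\gamma(A\cap[L,\infty))}{\gamma([\min(L,u(1/4)),\max(U,M)])}.
\]
The denominator is at least $1/5$, so $\tilde\pi\le C\eps$ for a suitable $C$. The function $\tilde\pi$ is $O(1)$-Lipschitz in $(L,U)$. Indeed, at an endpoint $y$ of the interval in the denominator, either $\gamma(y)\le1$, or $|y|\le|M|$ and $\gamma$ varies by a factor $1+o(1)$ within distance $1/5$ of $y$. In both cases $\gamma(y)$ is at most a constant times the denominator. Hence $\psi=\tilde\pi/(C\eps)$ is a statistic.

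If $U\ge M$, then $\pi=\tilde\pi$. If $u(\sqrt\eps)\le U<M$ and $\pi>0$, then $[L,U]$ contains $[u(c'\eps),u(\sqrt\eps)]$, so $\pi=O(\sqrt\eps)$. By \eqref{eq:ends},
\[
\E|\pi-\tilde\pi|\le\frac{2\eps}{\log(1/\eps)}+O(\eps^{3/2}).\qedhere
\]
\end{proof}

Let $Q$ have directions $i,j$ and corners $x,y,y',z$, with $z$ opposite to $x$. For a corner $v$, let $J_v^\circ\supset J_v$ be cut out by the squares at $v$ whose directions avoid $i$ and $j$. It does not depend on the values on $Q$. Under the stabilizer of $v$, the orbit of $Q$ has size of order $n^2$, and the orbit of a direction has size of order $n$. Therefore
\begin{equation}\label{eq:binding}
\Pr(Q\text{ is binding at }v)=O(n^{-2}),\qquad\Pr(J_v\ne J_v^\circ)=O(n^{-1}).
\end{equation}
Let $\pi_v^\circ$ be $\pi_v$ computed with $J_v^\circ$ in place of $J_v$. Let $\mathcal F$ be generated by the values outside $\{y,y',z\}$.

\begin{lemma}\label{lem:triple}
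Let $\omega\in[0,1]$ be $\mathcal F$-measurable and within $o(1)$ in $L^1$ of a statistic at $x$. Let $B$ and $B'$ be events of probability $O(1/n)$, determined by $(\mathcal F,G(y))$ and $(\mathcal F,G(y'))$ respectively. Then
\[
\E\Bigl[\omega\,\one_{(B\cup B')^c}\prod_{v=y,y',z}\one_{Y_v\in A_v}\Bigr]\ge\E\omega\prod_{v=y,y',z}\Pr(Y_v\in A_v)-o(\eps^3).
\]
\end{lemma}
\begin{proof}
Add to $B$ the event that some square other than $Q$ through $z$ and $y$ excludes part of $J_z^\circ$. Enlarge $B'$ in the same way, using $y'$. By \eqref{eq:binding}, the hypotheses still hold. Put $a=\one_{Y_y\in A_y}\one_{B^c}$, and define $a'$ likewise. An overline denotes truncation at $C\eps$.

Outside $B\cup B'$ we have $J_z=J_z^\circ$, unless $Q$ is binding at $z$. Integrating out $G(z)$, we see that the left side is at least
\[
\E[\omega\,aa'\,\overline{\pi_z^\circ}]-O(\eps/n^2).
\]
Let $\alpha'$ be the conditional mean of $a'$ given all values except $G(y')$, computed without the constraint from $Q$. It is the true conditional mean unless $Q$ is binding at $y'$. It does not depend on $G(y)$, because $Q$ is the only square containing both $y$ and $y'$. Let $\alpha$ be the conditional mean of $a$ given all values except $G(y)$. Integrating out $G(y')$ and then $G(y)$ gives the lower bound
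\[
\E[\omega\,\overline\alpha\,\overline{\alpha'}\,\overline{\pi_z^\circ}]-O(\eps/n^2).
\]
Each of the last three factors is at most $C\eps$. Since $1/n=o(\eps)$, each is within $o(\eps)$ in $L^1$ of the corresponding $C\eps\psi_v$ from Lemma~\ref{lem:layer}. Lemma~\ref{lem:decor} finishes the proof.
\end{proof}

As a first application, a square with large $T(Q)$ has a score much smaller than $T(Q)$.

\begin{lemma}\label{lem:heavy}
For every $\eta\in(0,1/2)$ there is $K_0\ge1$ such that, for large $n$, every good square satisfies $\sigma(Q)\le\eta\max(T(Q),K_0\delta)$.
\end{lemma}
\begin{proof}
Otherwise there are good squares, along a sequence $n\to\infty$, and numbers $\eps\ge T(Q)$ with $\eps\to0$, $\eps/\delta\to\infty$ and $\sigma(Q)>\eta\eps$. Lemma~\ref{lem:quantile} gives $\sum_vu_v(\eta\eps/12)<0$.

Apply Lemma~\ref{lem:triple} with $c_v=\eta/24$, $c'_v=\eta/12$ and $\omega=\min(1,\pi_x^\circ/(C\eps))$. Then $\E\omega$ is bounded away from zero. Let $B$ be the event that a square other than $Q$ through $x$ and $y$ excludes part of $J_x^\circ$, and define $B'$ likewise. Whenever the integrand in Lemma~\ref{lem:triple} is positive, $J_x^\circ$ allows some value $Y_x\in A_x$, while $Q$ forbids all such values. No other square excludes any part of $J_x^\circ$, so $Q$ is binding at $x$. By \eqref{eq:binding}, $\eps^3=O(n^{-2})=O(\delta^3)$, a contradiction.
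\end{proof}

Fix $K_0\ge1$, a mesh $\zeta>0$ and an integer $K\ge3$. Call a good square \emph{regular} if $T(Q)\le K_0\delta$. The \emph{cells} of its corner $v$ are the intervals
\[
[u_v(k\zeta\delta),\,u_v((k+1)\zeta\delta)),\qquad1\le k<K.
\]
A choice of one cell at each corner is \emph{forbidden} if the four right endpoints have negative sum. Let $\mu(Q)$ be $\zeta^4$ times the number of forbidden choices. If the values were independent, a forbidden choice would occur with probability $\delta^4\mu(Q)$. We show that $G$ loses essentially this much entropy for each square. The argument is in the spirit of Chen's method for Poisson approximation \cite{Chen}.

\begin{prop}\label{prop:poisson}
We have $\displaystyle\delta^4\sum_{Q\text{ regular}}\mu(Q)\le(1+4\zeta^3)\,\I+o(\delta N)$.
\end{prop}
\begin{proof}
Fix the top corner $x$ of some regular square, and fix a cell of $x$. A \emph{conflict} is a regular square with top $x$, together with cells at its other corners that complete a forbidden choice. The conflict \emph{occurs} if these three variables $Y_v$ lie in their cells. If $G(x)$ lies in the fixed cell, no conflict occurs.

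The stabilizer of $x$ splits the conflicts into orbits $O_1,\dots,O_d$, where $d=O(1)$. Put $e_k=|O_k|(\zeta\delta)^3$. Since $|O_k|\le2P$, we have $e_k\le4\zeta^3$. Let $E_k$ be the event that no conflict from $O_1\cup\dots\cup O_k$ occurs. We claim that
\begin{equation}\label{eq:rec}
\Pr(E_{k-1})\ge(1+e_k)\Pr(E_k)-o(1).
\end{equation}

To prove this, consider only conflicts from the first $k$ orbits. The indicator of $E_k$ is a product of $O(n^2)$ factors, each equal to one minus a product of three cell indicators. Smooth each cell indicator over a length $n^{-3}$. The result is a statistic at $x$. Since the marginal densities are at most $3$, it differs from $\one_{E_k}$ with probability $O(1/n)$.

Fix a conflict in $O_k$, on a square $Q$ with directions $i,j$. Let $\Omega\supset E_k$ be the event that no conflict occurs on a square whose directions avoid $i$ and $j$. It is $\mathcal F$-measurable. Given $G$ and one occurring conflict, a random pair from the orbit of $\{i,j\}$ meets the directions of that conflict with probability $O(1/n)$. By symmetry, $\Pr(\Omega\setminus E_k)=O(1/n)$.

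Let $B\subset\Omega\setminus E_k$ be the event that $\Omega$ holds and a conflict occurs on a square other than $Q$ through $y$. Define $B'$ likewise. Apply Lemma~\ref{lem:triple} with $\eps=K_0\delta$ and $\omega=\one_\Omega$. It shows that the fixed conflict is the only one to occur with probability at least $(\zeta\delta)^3\Pr(E_k)-o(\delta^3)$. For different conflicts in $O_k$, these events are disjoint subsets of $E_{k-1}\setminus E_k$. Summing proves \eqref{eq:rec}.

Since $d$ and the $e_k$ are bounded, \eqref{eq:rec} gives
\[
-\log\Pr(E_d)\ge\sum_k\log(1+e_k)-o(1)\ge\frac{\sum_ke_k}{1+4\zeta^3}-o(1).
\]
The event $E_d$ depends only on the levels below $x$. Given that $G(x)$ is in the fixed cell, the law of these levels is supported on $E_d$. So its relative entropy with respect to their unconditional law is at least $-\log\Pr(E_d)$. Each cell has probability $\zeta\delta$. Summing over the cells, the mutual information between $G(x)$ and the lower levels is at least
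\[
\frac{\delta^4}{1+4\zeta^3}\sum_{Q\text{ regular with top }x}\mu(Q)-o(\delta).
\]
By the chain rule, the sum of these mutual informations over $x$ is at most $\I$.
\end{proof}

\subsection{The Upper Bound}

\begin{prop}\label{prop:upper}
We have $\I=O(\delta N)$, $1-t=O(\delta)$ and $h(G)\le(2\kappa+o(1))\delta N$.
\end{prop}
\begin{proof}
Fix $\eta\in(0,1/2)$ and take $K_0$ from Lemma~\ref{lem:heavy}. We first deal with the squares that are not regular. A rough vertex $x$ has each sign in at least $P/3$ squares, so
\[
\sum_{Q\ni x}(D_{Q,x}+\eta T_x)\ge\tfrac12\eta P\sqrt{\eps_0}\ge13\eps_0P.
\]
By \eqref{eq:crude}, the sum of $\sigma(Q)-\eta T(Q)$ over all squares with a rough corner is therefore at most zero. The remaining squares with an exceptional corner have total score at most $O(n^{-0.8}PN)$. Good squares that are not regular satisfy $\sigma(Q)\le\eta T(Q)$. By \eqref{eq:sum} and Lemma~\ref{lem:T},
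\begin{equation}\label{eq:reduced}
h(G)+\I+(1-t)N\le14\eta\I+\frac2P\sum_{Q\text{ regular}}\sigma(Q)+o(\delta N).
\end{equation}
Regular squares have $\sigma(Q)\le K_0\delta$, and $h(G)\ge0$ by Proposition~\ref{prop:lower}. Taking $\eta=1/28$ proves the first two assertions.

Now let $\eta$ be arbitrary again. Choose $\zeta\le\eta$ so small that $4\zeta^3\le\eta$ and
\[
4\int_0^{2\zeta}\Bigl(1+\log\frac{12K_0}p\Bigr)dp\le\eta.
\]
Then choose $K$ with $(K-1)\zeta^4\ge K_0$, and put $H=(K-2)\zeta$. We claim that every regular square satisfies
\begin{equation}\label{eq:local}
\sigma(Q)\le\delta\bigl(\mu(Q)+4\kappa+\eta\bigr).
\end{equation}
Let
\[
A=\Bigl\{p\in[0,H]^4:\sum_vu_v(\delta(p_v+2\zeta))<0\Bigr\}.
\]
For $p\in A$, the cells with indices $\lfloor p_v/\zeta\rfloor+1$ form a forbidden choice. Hence $|A|\le\mu(Q)$. If a point of $A$ has a coordinate equal to $H$, there are at least $K-1$ forbidden choices. In that case $\sigma(Q)\le K_0\delta\le\delta\mu(Q)$.

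Otherwise take the random point $(p_v)$ of Lemma~\ref{lem:dual}. Use the identity
\begin{equation}\label{eq:identity}
1+\log u_v'=\Theta_vu_v'-\log\Theta_v-\Phi(\Theta_vu_v'),
\end{equation}
where $\Theta_v$ is evaluated at $p$ and $u'_v$ at $\delta(p+2\zeta)$. Dropping the last term and integrating by parts gives
\[
\int_{2\zeta\delta}^{1/2}(1+\log u_v')-u_v(1/2)\le-\E\,u_v(\delta(p_v+2\zeta))+\delta\int_0^\infty-\log\Theta_v.
\]
The random point lies outside $A$, so the right sides sum to at most $\delta(|A|+4\kappa)$. By Lemma~\ref{lem:layer} and the choice of $\zeta$, the four integrals over $(0,2\zeta\delta)$ contribute at most $\eta\delta$. This proves \eqref{eq:local}.

Insert \eqref{eq:local} into \eqref{eq:reduced} and note that $2\delta/P=\delta^4$. Proposition~\ref{prop:poisson} yields
\[
h(G)\le2\kappa\delta N+15\eta\I+\tfrac12\eta\delta N+o(\delta N).
\]
The bound $\I=O(\delta N)$ does not depend on $\eta$, so we may let $\eta\to0$.
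\end{proof}

Together with Lemma~\ref{lem:entropy} and Proposition~\ref{prop:lower}, this proves Theorem~\ref{thm:block}.

\section{Supermodular Rank and Typical Functions}\label{sec:rank}

\subsection{Functions of Bounded Rank}

We use the following theorem of \cite{SSM}. The sum $\mathcal L_{\tau^{(1)}}+\dots+\mathcal L_{\tau^{(r)}}$ is defined by the inequalities shared by all summands, namely those whose directions $i,j$ make $\tau_i^{(k)}\tau_j^{(k)}$ independent of $k$.

\begin{theorem}[Volume at fixed rank]\label{thm:rank}
Fix $r\ge1$. As $n\to\infty$, the set $\mathcal S_{n,r}$ of functions of supermodular rank at most $r$ satisfies
\[
2^{-n}\log\Vol(\mathcal S_{n,r})=\log\frac{2^{(r+1)/2}}{n\sqrt{\pi e}}+\bigl(2^{(r+4)/3}\kappa+o(1)\bigr)n^{-2/3}.
\]
\end{theorem}
\begin{proof}
Put $b=2^{r-1}$. Reflecting coordinates of the cube preserves volume, so in a given sum we may assume $\tau^{(1)}=(1,\dots,1)$. The sum is then the block cone in which $i$ and $j$ share a block when $\tau_i^{(k)}=\tau_j^{(k)}$ for all $k$. The partitions that arise are exactly those with at most $b$ blocks. A balanced one has $P=n^2/(2b)+O(n)$, and Theorem~\ref{thm:block} gives the lower bound.

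Now take any partition into $b$ blocks, allowing empty ones. Suppose that $d$ blocks have size less than $n/(2b)$, so $d<b$. Discard their inequalities. The enlarged cone is a product of $2^{n-n'}$ copies of a block cone on the remaining $n'\ge n(1-d/(2b))$ coordinates, to which Theorem~\ref{thm:block} applies. The squared sizes of the remaining blocks sum to at least
\[
\frac{n^2(1-d/(2b))^2}{b-d}\ge\frac{n^2}b.
\]
So $P\ge n^2/(2b)-n/2$, and each sum of $r$ cones obeys the stated upper bound. There are at most $2^{nr}$ such sums, a negligible factor.
\end{proof}

It is also shown in \cite{SSM} that a function has \emph{elementary submodular rank} at most $r+1$ exactly when there are $r$ coordinates such that every way of fixing them leaves a submodular function.

\begin{cor}\label{cor:elementary}
If $n-r\to\infty$, the set $\mathcal E_{n,r}$ of functions of elementary submodular rank at most $r+1$ satisfies
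\[
2^{-n}\log\Vol(\mathcal E_{n,r})=\log\frac2{(n-r)\sqrt{\pi e}}+(2^{5/3}\kappa+o(1))(n-r)^{-2/3}.
\]
\end{cor}
\begin{proof}
This set is a union of $\binom nr$ cones, each of volume $\Vol(\mathcal S_{n-r,1})^{2^r}$.
\end{proof}

The two ranks thus grade the space very differently. Raising a fixed supermodular rank by one multiplies the volume by $2^{(1/2+o(1))2^n}$. The elementary rank must reach $(1-2^{-1/2}+o(1))n$ to match the volume of supermodular rank two.

\subsection{A Random Supermodular Function}

\begin{theorem}[Typical supermodular functions]\label{thm:typical}
Let $F$ be a standard Gaussian vector conditioned to be supermodular. Put $P=\binom n2$, $q(x)=\sum_{i<j}x_ix_j$ and $\delta=(2/P)^{1/3}$. As $n\to\infty$, the following hold.
\begin{enumerate}
\item We have $2^{-n}\sum_x\E\big(F(x)-q(x)/\sqrt P\big)^2=O(n^{-2/3})$.
\item The function $F$ can be coupled with independent uniform variables $U_x\in[-1,1]$ so that the expected number of $x$ with $F(x)\ne\E F(x)+U_x/\sqrt P$ is $o(2^n)$.
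\item There are numbers $l_x$ such that, for all $x$ outside a set of size $o(2^n)$, the density of $\sqrt PF(x)/2$ at $l_x+\delta s$ tends to $\rho(s)$, locally uniformly in $s$. Here $\rho$ is the profile of Proposition~\ref{prop:profile}. The same holds for $-F$.
\end{enumerate}
\end{theorem}
\begin{proof}
Use a single block, so that $G=\lambda F$. The left side in (1) equals $2-2t$, which is $O(\delta)$ by Proposition~\ref{prop:upper}.

For (2), the left side of \eqref{eq:sum} is nonnegative, so \eqref{eq:crude} gives $\sum_{x\text{ central}}D_x=O(\eps_0N)$. Hence $u_x'\to1$ locally uniformly for all but $o(N)$ vertices. With the tail bound in \eqref{eq:lc}, this shows that $G(x)-m_x$ converges in total variation to the uniform law on $[-\frac12,\frac12]$ at these vertices. Marton's inequality \cite{Marton} couples $G$ with the product of its marginals so that the expected number of differing coordinates is at most $\sqrt{N\I/2}=o(N)$. Composing with optimal couplings of the marginals proves (2).

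For (3), return to the proof of Proposition~\ref{prop:upper}. By Proposition~\ref{prop:lower}, the terms discarded there total $O(\eta\delta N)$, with a constant independent of $\eta$. We allowed a score of $4\kappa\delta$ for every square, but needed it only for those to which Lemma~\ref{lem:dual} was applied. So the other squares form a fraction $O(\eta)$. Keeping the last term of \eqref{eq:identity} shows that
\[
\int_0^H\Phi\bigl(\Theta(p)\,u_v'(\delta(p+2\zeta))\bigr)\,dp
\]
has average $O(\eta)$ over the remaining squares and their first three corners. The corners may be ordered arbitrarily, so the same holds for all four.

Let $\eta\to0$ slowly with $n$. Then $\zeta\to0$ and $H\to\infty$. For all but $o(N)$ vertices and for both signs, $1/u_v'(\delta p)\to\Theta(p)$ locally in measure. By concavity, the convergence is locally uniform. Put $l_v=u_v(\delta R(0))$. Integration gives $(u_v(\delta R(s))-l_v)/\delta\to s$, and (3) follows because $1/u_v'$ is the density at the corresponding quantile.
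\end{proof}

\section{Conclusion}

To first order, the volume of the supermodular cone comes from a cube around one quadratic function. The next term comes from a layer of relative width $n^{-2/3}$, governed by the equation $\rho=e^{-V_\rho}$. The same constant $\kappa$ determines the second term at every fixed supermodular rank. It remains to treat ranks that grow with $n$, where the blocks become small. It would also be interesting to control the largest fluctuation of a random supermodular function, since Theorem~\ref{thm:typical} allows an exceptional set of vertices.

\begin{thebibliography}{99}
\bibitem{Aldous} D.~Aldous. The $\zeta(2)$ limit in the random assignment problem. \emph{Random Structures Algorithms} 18, 2001.
\bibitem{Bobkov} S.~Bobkov. Extremal properties of half-spaces for log-concave distributions. \emph{Ann. Probab.} 24, 1996.
\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22, 1976.
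\bibitem{Chen} L.~H.~Y. Chen. Poisson approximation for dependent trials. \emph{Ann. Probab.} 3, 1975.
\bibitem{Grunbaum} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.} 10, 1960.
\bibitem{Harris} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 1960.
\bibitem{KMPS} G.~Kozma, T.~Meyerovitch, R.~Peled and W.~Samotij. What does a typical metric space look like? arXiv:2104.01689.
\bibitem{LPP} G.~Loho, A.~Padrol and G.~Poullot. Many rays of the submodular cone. arXiv:2510.03177.
\bibitem{MMR} O.~C. Martin, M.~M\'ezard and O.~Rivoire. Random multi-index matching problems. \emph{J. Stat. Mech.}, 2005.
\bibitem{Marton} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory} 32, 1986.
\bibitem{MR} M.~Molloy and B.~Reed. \emph{Graph Colouring and the Probabilistic Method}. Springer, 2002.
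\bibitem{NWF} G.~L. Nemhauser, L.~A. Wolsey and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Math. Programming} 14, 1978.
\bibitem{Rad} J.~Radhakrishnan. An entropy proof of Bregman's theorem. \emph{J. Combin. Theory Ser. A} 77, 1997.
\bibitem{SSM} R.~Sonthalia, A.~Seigal and G.~Mont\'ufar. Supermodular rank: set function decomposition and optimization. arXiv:2305.14632.
\bibitem{Studeny} M.~Studen\'y. \emph{Probabilistic Conditional Independence Structures}. Springer, 2005.
\end{thebibliography}

\end{document}
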